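# Asymptotic Normality in Total Variation of a Smooth Quantile Estimator from Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quantile estimator obtained by inverting a kernel-smoothed product-limit estimator is considered under random right censorship. The kernel is a bounded density with compact support. The censoring distribution is arbitrary, provided that observation continues beyond the quantile with positive probability. If the lifetime distribution is continuous, with a density that is positive and continuous at the quantile, then the estimator, centered at the quantile of the smoothed distribution, is asymptotically normal in total variation for every bandwidth sequence $h\to0$. A necessary and sufficient condition for centering at the true quantile follows. If the density is also locally Lipschitz and $nh\ge C_0\log n$, the total variation error has the optimal order $n^{-1/2}$, uniformly over censoring distributions for which the above probability is bounded below. The order of this bandwidth threshold is sharp. When $nh\le(\log n)/50$, the uniform rate fails for censoring distributions and quantile levels depending on $n$.

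*Key words:* Right-censoring; Quantiles; Total variation; Local limit theorem; Bandwidth.

## 1. INTRODUCTION

Inference about the percentiles of a lifetime distribution from censored life tests usually rests on a normal approximation. It is therefore useful to know for which events the approximation holds and how accurate it is. Since the experimenter may know little about the censoring mechanism, the answers should not depend on its regularity.

For complete samples, Nadaraya (1964) estimated a quantile by inverting an integrated kernel density estimator. Ralescu and Sun (1993) gave necessary and sufficient conditions for the asymptotic normality of this estimator, and Seoh and Puri (1994) studied its Berry–Esseen rate. For the ordinary sample quantile, Reiss (1976) obtained expansions that hold uniformly over all Borel sets.

For censored samples, the accuracy of the normal approximation for product-limit (PL) statistics was studied by Chang and Rao (1989) and Janssen and Veraverbeke (1992). Zhou, Sun and Ren (2000) gave a Berry–Esseen type bound for a kernel average of PL quantiles. Padgett and Thombs (1988) introduced the censored version $x_n(p)$ of Nadaraya's estimator, which is the subject of this paper. Their Theorem 2 gives its asymptotic normality when the censoring distribution has a continuous density and the bandwidth satisfies $nh\to\infty$ and $\sqrt n\,h\to0$. These results concern convergence of distribution functions. I know of no earlier approximation over all Borel sets for $x_n(p)$ or for the PL quantile.

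Here the conclusion of Padgett and Thombs is strengthened to convergence in total variation. Their smoothness assumption on the censoring and their condition $nh\to\infty$ are removed, and $\sqrt n\,h\to0$ is replaced by a necessary and sufficient condition. The main result, for locally Lipschitz lifetime densities, is a total variation bound of order $n^{-1/2}$ that needs no regularity of the censoring when $nh\ge C_0\log n$. No such uniform bound holds for the unsmoothed PL quantile. Thus a small amount of smoothing improves the worst-case order of the normal approximation.

Section 2 gives the notation, Section 3 the limit theorem and upper bounds, and Section 4 the lower bounds. The proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARIES

The lifetimes $X_1^0,\dots,X_n^0$ have a continuous distribution function $F_0$, and the censoring times $U_1,\dots,U_n$ have an arbitrary distribution function $H$. All these variables are nonnegative and independent. One observes $Z_i=(X_i,\Delta_i)$, where $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$. Put $S=1-F_0$, $\bar H=1-H$ and $Y(u)=\#\{i:X_i>u\}$. The PL estimator is $\hat F_0=1-\hat S$, where
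$$\hat S(u)=\prod_{j:\,X_j\le u,\ \Delta_j=1}\Big(1-\frac1{Y(X_j-)}\Big)$$
for $u<\max_iX_i$, and $\hat S(u)=0$ otherwise.

Let $K$ be a bounded probability density vanishing outside $[-1,1]$, with distribution function $W$. Any compactly supported bounded density can be rescaled to this form. For $h\ge0$ define
$$\hat F_h(x)=\int\hat F_0(x-hs)K(s)\,ds,\qquad x_n(p)=\inf\{x:\hat F_h(x)\ge p\}.\tag{2.1}$$
The choice $h=0$ gives the PL quantile.

Let $\xi$ be the $p$th quantile of $F_0$, where $0<p<1$. For $0<a<1$, let $\mathcal P(a)$ be the class of triples $(F_0,H,p)$ such that $F_0$ has a density $f_0$ on $[\xi-4a,\xi+4a]$ and
$$a\le f_0\le 1/a\ \text{ on this interval},\qquad P(X_1>\xi+4a)\ge a.\tag{2.2}$$
Let $\mathcal P(a,L)$ be the subclass in which $f_0$ has Lipschitz constant at most $L$ on this interval. In both classes $H$ may be discrete or singular, and it may have an atom at $\xi$.

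For $0\le h\le a$ and $|x-\xi|\le2a$, put
$$F_h(x)=\int F_0(x-hs)K(s)\,ds,\qquad f_h(x)=\int f_0(x-hs)K(s)\,ds,\qquad \Xi(u)=\int_0^u\frac{dF_0}{S^2\bar H},$$
$$v_h^2(x)=\iint S(x-hs)S(x-hs')\,\Xi\big(x-h\max(s,s')\big)K(s)K(s')\,ds\,ds'.$$
Under (2.2), $v_h(x)$ is bounded above and away from zero, and is Lipschitz in $(x,h)$, with constants depending only on $a$.

Let $\xi_h\in[\xi-h,\xi+h]$ solve $F_h(\xi_h)=p$, and let $\sigma_h=v_h(\xi_h)/f_h(\xi_h)$. Then
$$\sigma_0^2=(1-p)^2\,\Xi(\xi)/f_0(\xi)^2$$
is the limiting variance of Padgett and Thombs. With $\Phi$ the standard normal law, define
$$d_{TV}(n,h)=\sup_{\mathcal B\text{ Borel}}\Big|P\Big(\frac{\sqrt n\,(x_n(p)-\xi_h)}{\sigma_h}\in\mathcal B\Big)-\Phi(\mathcal B)\Big|.$$
Let $d_K(n,h)$ be the same supremum over half-lines.

## 3. ASYMPTOTIC RESULTS

The first theorem concerns a fixed model.

**Theorem 1.** *Suppose that $H(\xi)<1$ and that $F_0$ has a density near $\xi$ which is continuous and positive at $\xi$. Let $h=h_n\ge0$ tend to zero. Then $d_{TV}(n,h)\to0$. Moreover, the following are equivalent:*

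*(i) $\sqrt n\,(x_n(p)-\xi)\to N(0,\sigma_0^2)$ in total variation;*

*(ii) $\sqrt n\,(x_n(p)-\xi)\to N(0,\sigma_0^2)$ in distribution;*

*(iii) $\sqrt n\,(F_h(\xi)-p)\to0$.*

Since $F_h(\xi)-p=O(h)$, this contains Theorem 2 of Padgett and Thombs. If $K$ has mean zero and $f_0'(\xi)$ exists and is nonzero, condition (iii) is equivalent to $nh^4\to0$. The equivalence of (ii) and (iii) is a censored counterpart of the criterion of Ralescu and Sun (1993).

The next theorem gives the rate.

**Theorem 2.** *There are constants $C_0=C_0(a,K)$ and $C=C(a,L,K)$ such that, for every triple in $\mathcal P(a,L)$, every $n\ge2$ and every $0\le h\le a$,*
$$d_{TV}(n,h)\le Cn^{-1/2}\qquad\text{if }nh\ge C_0\log n.\tag{3.1}$$
*Without the restriction on $nh$,*
$$d_{TV}(n,h)\le Cn^{-1/6}\log n,\qquad d_K(n,h)\le Cn^{-1/2}.\tag{3.2}$$

Suppose also that $K$ has mean zero. Then $\xi_h-\xi=O(h^2)$ and $\sigma_h-\sigma_0=O(h)$. Since $2h\le n^{-1/2}+\sqrt n\,h^2$, it follows in the range of (3.1) that
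$$\sup_{\mathcal B}\big|P\big(\sqrt n\,(x_n(p)-\xi)/\sigma_0\in\mathcal B\big)-\Phi(\mathcal B)\big|\le C\big(n^{-1/2}+\sqrt n\,h^2\big).$$
For example, every bandwidth $h=n^{-d}$ with $1/2\le d<1$ gives the rate $n^{-1/2}$ at the true quantile.

The bound on $d_K$ is of the kind supplied by the theory of symmetric statistics (van Zwet, 1984). It is included to show the contrast between the two distances.

## 4. SHARPNESS AND COMPARISON WITH THE PL QUANTILE

Neither the rate in (3.1) nor the order of its bandwidth restriction can be improved.

**Theorem 3.** *(i) There is $L_0=L_0(a,K)$ with the following property. If a fixed triple belongs to $\mathcal P(a)$, $f_0$ is continuously differentiable near $\xi$, and $|f_0'(\xi)|\ge L_0$, then $\liminf_n\sqrt n\,d_K(n,h_n)>0$ for every sequence $h_n\to0$.*

*(ii) Let $F_0$ be uniform on $[0,1]$. There is $c>0$ such that, for all large $n$ and every $h$ with $0\le nh\le(\log n)/50$, some triple $(F_0,H_n,p_n)\in\mathcal P(1/20,0)$ satisfies*
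$$d_{TV}(n,h)\ge c\,\frac{n^{-1/4}e^{-5nh}}{\sqrt{\log n}}\ge c\,\frac{n^{-7/20}}{\sqrt{\log n}}.\tag{4.1}$$

In the example behind (4.1), a fraction of about $n^{-1/4}$ of the items is withdrawn at a time close to the quantile. The PL estimator then has two nearly equal jump sizes. Their interference produces a rapid oscillation in the distribution of the quantile estimator. Half-lines average out this oscillation, but general Borel sets detect it.

For the PL quantile, the worst-case total variation error over $\mathcal P(1/20,L)$ therefore lies between the orders $n^{-1/4}(\log n)^{-1/2}$ and $n^{-1/6}\log n$. Its exact order is not determined here, nor is the best constant $C_0$. Note also that (4.1) is a worst-case statement, in which $H_n$ and $p_n$ vary with $n$.

## APPENDIX: PROOFS OF THEOREMS

The triple belongs to $\mathcal P(a)$, $0\le h\le a$, and $n$ is large. Unless stated otherwise, constants depend only on $a$, $K$ and their subscripts. Put $\tau=\xi+4a$, $J=[\xi-2a,\xi+2a]$ and $K_h=h^{-1}K(\cdot/h)$. Let $\varphi_v$ be the $N(0,v^2)$ density. For $x\in J$ write
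$$v=v_h(x),\qquad z_x=\sqrt n\,(p-F_h(x)),\qquad\gamma(x)=\sqrt n\,f_h(x)\varphi_v(z_x).$$
The plan is to bound the law of $x_n(p)$ from below by a density close to $\gamma$. A one-sided bound suffices for total variation.

Let $\mathcal E$ be the event that at least $an/2$ of $X_1,\dots,X_{n-1}$ exceed $\tau$. Then $P(\mathcal E^c)\le e^{-cn}$. Almost surely no failure time is tied with another observation. Let $r_l$ be the rank of $X_l$ counted from the largest, with ties broken by index. The product of $(r_l-1)/r_l$ over all $X_l\le u$ telescopes to $Y(u)/n$. Hence, on $\mathcal E$ and for $u\le\tau$,
$$\hat S(u)=\frac{Y(u)}n\,\hat\Gamma(u),\qquad\hat\Gamma(u)=\prod_{l:\,X_l\le u,\ \Delta_l=0}\frac{r_l}{r_l-1}.\tag{A.1}$$
A failure at $t\le\tau$ thus has PL mass $\hat\Gamma(t)/n$. This is the familiar inverse-probability form of the estimator (Satten and Datta, 2001).

### Differences and moments

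For a function $G$ of the observations, let $D_iG$ be its increment when $Z_i$ is replaced by $Z_i'$, and let $D_I=\prod_{i\in I}D_i$. In expectations, the $Z_i'$ are independent copies. Let $\bar G(e)$, $e\in[0,1]^I$, be the multi-affine interpolation of the $2^{|I|}$ values involved. For smooth $\psi$ and possibly vector-valued $G$,
$$D_I\psi(G)=\int_{[0,1]^I}\partial_I\{\psi(\bar G(e))\}\,de.\tag{A.2}$$
By the chain rule, the integrand is a sum over partitions of $I$. Each term is a derivative of $\psi$ times one factor $\partial_{I'}\bar G$ for each block $I'$. Such a factor is a convex combination of versions of $D_{I'}G$.

Call $G$ *regular* if $|D_IG|\le C_{|I|}n^{-|I|}$ for all $I$, including the empty set, and all values of the arguments. By (A.2), products of regular statistics are regular. So are smooth functions of them, when the derivatives are bounded uniformly in $n$.

An average $n^{-1}\sum_jG_j$ is regular if each $G_j$ is regular in the variables other than $Z_j$, uniformly in $j$ and $Z_j$. Indeed, only $|I|$ terms have $j\in I$, and each contributes $O(n^{-1}n^{1-|I|})$. For regular $G$, McDiarmid's bounded differences inequality gives
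$$P(|G-EG|>s)\le2e^{-cns^2}.\tag{A.3}$$

Choose a smooth $\chi:[0,1]\to[1,4/a]$ with $\chi(s)=1/s$ for $s\ge a/2$. Define
$$\tilde S(u)=\prod_{j:\,X_j\le u,\ \Delta_j=1}\Big(1-\frac{\chi(Y(X_j-)/n)}n\Big),$$
$$\Gamma(u)=\tilde S(u)\chi(Y(u)/n),\qquad A=1-\int\tilde S(x-hs)K(s)\,ds.$$
The statistic $\log\tilde S(u)$ is an average of the type just described. Hence $\tilde S(u)$, $\Gamma(u)$ and $A$ are regular. On $\mathcal E$, for $u\le\tau$ and $x\in J$, they equal $\hat S(u)$, $\hat\Gamma(u)$ and $\hat F_h(x)$.

A superscript $\zeta$ means that $Z_n$ is fixed at $\zeta$. The superscript $t$ abbreviates $\zeta=(t,1)$.

**Lemma 1.** *Uniformly in $x\in J$, $u\le\tau$ and $\zeta$,*
$$EA^\zeta=F_h(x)+O(n^{-1}),\qquad n\operatorname{Var}A^\zeta=v^2+O(n^{-1/2}),\qquad E\Gamma^\zeta(u)=1/\bar H(u)+O(n^{-1/2}).$$

*Proof.* The process $M(u)=\sum_i\Delta_i1\{X_i\le u\}-\int_0^uY(s-)\,dF_0(s)/S(s)$ is a martingale whose predictable variation is the subtracted integral. Put
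$$\mu(u)=\int_0^u1\{Y(s-)\ge an/2\}\frac{\hat S(s-)}{S(s)Y(s-)}\,dM(s).$$
On $[0,\tau]$ this is a martingale bounded by $C$. The PL martingale identity (Gill, 1980, Section 3.2) gives $\hat S=S(1-\mu)$ there on $\mathcal E$. Also,
$$nE\mu(u)^2=\int_0^uE\Big[1\{Y(s-)\ge an/2\}\frac{n\hat S(s-)^2}{Y(s-)}\Big]\frac{dF_0(s)}{S(s)^3}.$$
This is bounded, so $\|\hat S(u)-S(u)\|_2=O(n^{-1/2})$. Substituting this estimate and the corresponding binomial estimate for $Y/n$ gives $nE\mu(u)^2=\Xi(u)+O(n^{-1/2})$.

Since $E\mu(u)=0$ and $E\mu(u)\mu(u')=E\mu(u\wedge u')^2$, the three assertions hold without the superscript. Fixing $Z_n$ changes a regular statistic by $O(n^{-1})$. ///

### Low frequencies

The next inequality uses the Hoeffding decomposition as in Efron and Stein (1981). Applying it to a block of the observations follows a standard device for symmetric statistics; see van Zwet (1984).

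**Lemma 2.** *Let $G$ be a square-integrable function of $m$ independent variables. Let $\pi_i$ be a function of the $i$th variable with $|\pi_i|=1$, and put $\lambda=\sum_i(1-|E\pi_i|^2)$. For every $k\ge1$,*
$$\Big|E\,G\prod_i\pi_i\Big|\le2^{k/2}e^{-\lambda/4}\|G\|_2+\Big(\sum_{|I|=k}\|D_IG\|_2^2\Big)^{1/2}.$$

*Proof.* The Hoeffding components of $\prod\pi_i$ of degree less than $k$ have total squared norm $P(N<k)$. Here $N$ is a sum of independent Bernoulli variables with means $1-|E\pi_i|^2$, so $P(N<k)\le2^kE2^{-N}\le2^ke^{-\lambda/2}$.

If $G_{I'}$ are the components of $G$, then $\|D_IG\|_2^2=2^{|I|}\sum_{I'\supset I}\|G_{I'}\|_2^2$. Thus the components of $G$ of degree at least $k$ have total squared norm at most $\sum_{|I|=k}\|D_IG\|_2^2$. Apply the Cauchy–Schwarz inequality to the low and high degrees separately. ///

Let $\epsilon>0$ be a small constant, fixed in the next proof. Choose an even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$, equals one on $[-\epsilon/2,\epsilon/2]$, and vanishes outside $[-\epsilon,\epsilon]$. Put $\kappa_n(z)=\sqrt n\,\kappa(\sqrt n\,z)$.

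**Lemma 3.** *Let $V=\sqrt n\,\{sA^\zeta+(1-s)A^{\zeta'}-F_h(x)\}$, where $0\le s\le1$ and $x\in J$. Let $B$ be a regular function of $Z_1,\dots,Z_{n-1}$, with mean $b$. Then, for all $z$,*
$$|P(V\ge z)-\Phi(-z/v)|\le Cn^{-1/2},\tag{A.4}$$
$$|E\,B\kappa_n(z-V)-b\varphi_v(z)|\le\frac{Cn^{-1/2}}{1+z^2}.\tag{A.5}$$

*Proof.* Write $V=\Lambda+R$, where $\Lambda=n^{-1/2}\sum_{i<n}\phi(Z_i)$ is the centered first-order Hoeffding projection. By regularity, $|\phi|\le C$. Say that $G$ has *size* $\rho$ if
$$\|D_IG\|_r\le C_{|I|,r}\,\rho\,n^{-|I|/2}\qquad\text{for all }I\text{ and all }2\le r<\infty.$$
By (A.2) and Hölder's inequality, sizes multiply under products. The sum $\Lambda$ has size one, and $B-b$ has size $n^{-1/2}$ by regularity and (A.3).

The remainder $R$ also has size $n^{-1/2}$. For $|I|\ge2$ this follows from $D_IR=D_IV=O(n^{1/2-|I|})$. Given $(Z_i,Z_i')$, the variable $D_iV$ has mean $D_i\Lambda$ and differences $O(n^{-3/2})$. McDiarmid's inequality therefore gives $\|D_iR\|_r\le C_r/n$. Burkholder's inequality for the Doob martingale of $R$, together with $ER=O(n^{-1/2})$, then gives $\|R\|_r\le C_rn^{-1/2}$.

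For $|\omega|\le\sqrt n$, it follows from (A.2) that $e^{i\omega R}-1$ has size $|\omega|n^{-1/2}$. Consequently
$$G_j=BV^je^{i\omega R}-b\Lambda^j,\qquad j=0,1,2,$$
has size $(1+|\omega|)n^{-1/2}$.

By Lemma 1, $\operatorname{Var}\Lambda=v^2+O(n^{-1/2})$. For small enough $\epsilon$ and $|\omega|\le\epsilon\sqrt n$, the classical estimates for bounded independent summands (Bhattacharya and Rao, 1976, Section 9) give
$$1-|Ee^{i\omega\phi(Z_1)/\sqrt n}|^2\ge\frac{c\omega^2}n,\qquad\Big|\frac{d^j}{d\omega^j}\big(Ee^{i\omega\Lambda}-e^{-v^2\omega^2/2}\big)\Big|\le Cn^{-1/2}e^{-c\omega^2}\quad(j\le2).$$
For $j=0$ the last bound holds with an additional factor $|\omega|$.

Apply Lemma 2 to $EG_je^{i\omega\Lambda}$, using the first $m=\lfloor n/(2+|\omega|)\rfloor$ observations and conditioning on the others. Here $\lambda\ge c\omega^2/(2+|\omega|)$ and $(m/n)^{k/2}\le(2+|\omega|)^{-k/2}$. With $k=10$ we obtain
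$$\Big|\frac{d^j}{d\omega^j}\big(EBe^{i\omega V}-be^{-v^2\omega^2/2}\big)\Big|\le\frac{Cn^{-1/2}}{(1+|\omega|)^4},\qquad|\omega|\le\epsilon\sqrt n,\quad j\le2.$$

For $B=1$ and $j=0$ the bound again has an additional factor $|\omega|$, so Esseen's smoothing inequality proves (A.4). The display also shows that the Fourier transform of the difference in (A.5), and its second derivative, have $L^1$ norms $O(n^{-1/2})$. Fourier inversion proves (A.5). ///

### Lower bounds for the density

In Lemmas 4–6, $h>0$. Let $\hat f_h$ be the density of $\hat F_h$, and define
$$g(x)=\liminf_{k\to\infty}k\,E\big[\hat f_h(x)1\{p-1/k<\hat F_h(x)<p\}\big].$$
The following is a one-sided form of the Kac–Rice formula.

**Lemma 4.** *For every Borel set $\mathcal B$, $P(x_n(p)\in\mathcal B)\ge\int_{\mathcal B}g$. For $x\in J$,*
$$g(x)\ge\liminf_{k\to\infty}k\int K_h(x-t)f_0(t)\bar H(t)\,E\big[1_{\mathcal E}\Gamma^t(t)1\{p-1/k<A^t<p\}\big]\,dt.\tag{A.6}$$

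*Proof.* For bounded continuous $\psi\ge0$, the quantile transformation gives
$$\int_{p-1/k}^p\psi(x_n(p'))\,dp'=\int\psi(x)\hat f_h(x)1\{p-1/k<\hat F_h(x)<p\}\,dx.$$
Multiply by $k$ and take expectations. Left-continuity of $x_n(\cdot)$ and Fatou's lemma yield $E\psi(x_n(p))\ge\int\psi g$, which is the first assertion.

For (A.6), write $\hat f_h(x)$ as a sum over the PL masses and retain the failures. Then use exchangeability and restrict to $\mathcal E$. Failures have subdensity $f_0\bar H$, and their masses are given by (A.1). ///

**Lemma 5.** *There is $C_0$ such that $nh\ge C_0\log n$ implies $\int_J(\gamma-g)_+\le Cn^{-1/2}$.*

*Proof.* Fix $x\in J$ and a point $t\in[x-h,x+h]$ which is not an atom of $H$. Fix $Z_n=(t,1)$, drop the superscript, and put $B=\bar H(t)\Gamma(t)$. By Lemma 1, $EB=1+O(n^{-1/2})$. We estimate $EBe^{i\Omega A}$ for $\Omega\ge\epsilon n/2$. Negative frequencies follow by conjugation.

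*Step 1: splitting.* Give observation $l$ the coordinate $w_l=W((x-X_l)/h)$, and put $s(w)=x-hW^{-1}(w)$ for $0<w<1$. A larger coordinate corresponds to an earlier time. On $\mathcal E$,
$$A=1-\int_0^1\frac{Y(s(w))}n\,\hat\Gamma(s(w))\,dw.\tag{A.7}$$

Since $f_0\bar H\ge a^2$ on $[x-h,x+h]$, the usual Doeblin splitting applies. Each of $Z_1,\dots,Z_{n-1}$ can be generated so that it is declared *free* with probability $a^2h/\|K\|_\infty$. A free observation is a failure at $s(w)$, with $w$ uniform on $(0,1)$.

Let $m=\lceil C_1\log n\rceil$, with $C_1$ chosen below. Let $\mathcal E_1$ be the event that $\mathcal E$ occurs and at least $m$ observations are free. If $C_0$ is large in terms of $C_1$, then $P(\mathcal E_1^c)\le Cn^{-10}$.

Condition on which observations are free, and on all observations except the first $m$ free ones. This determines $\mathcal E_1$. On that event, the remaining coordinates, relabeled $w_1,\dots,w_m$, are independent and uniform.

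*Step 2: a bound at each frequency.* Let $j_0$ be a large constant. One of the bands $(\beta,2\beta]$, with $\beta=2^{-1},\dots,2^{-j_0}$, contains at most $n/j_0$ censored coordinates. Divide it into $\lceil C_2\Omega/n\rceil$ cells of equal length $2\eta$, where $C_2=e^{2/a}+1$. Then
$$c\le\Omega\eta/n\le1/C_2,\tag{A.8}$$
where $c$ depends on $j_0$.

Call a cell good if it contains at most $4\eta n/(j_0\beta)$ censored coordinates. At least half of the cells are good. Call $i\le m$ active if $w_i$ lies in a good cell. For large $C_1$, at least $2^{-j_0-2}m$ indices are active, except with probability $n^{-10}$.

Reveal the inactive coordinates. For each active $i$, reveal only the pair $\{w_i^0,w_i^0+\eta\}$ in its cell to which $w_i$ belongs. Then $w_i=w_i^0+\eta e_i$, with independent Bernoulli$(1/2)$ variables $e_i$. Put $I_i=(w_i^0,w_i^0+\eta)$, and let $N_i$ be the number of censored coordinates in $I_i$. Apart from null sets,
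$$Y(s(w))=Y^0(w)-\sum_ie_i1\{w\in I_i\},\qquad r_l=r_l^0-\sum_ie_i1\{w_l\in I_i\}\quad(\Delta_l=0).$$

Use these formulas in (A.1) and (A.7) to extend $\hat\Gamma$, $A$ and $B$ to real $e_i\in[0,1]$. Throughout this cube the relevant ranks satisfy $r_l-1\ge an/2$, so $1\le\hat\Gamma\le e^{2/a}$. The $k$th derivative of $\log\{r/(r-1)\}$ is $O(r^{-k-1})$. Hence every partial derivative $\partial$ of order $k$ involving $e_i$ satisfies
$$|\partial\hat\Gamma(u)|\le C_kN_in^{-k-1}\le C_kn^{-k},\qquad u\le\tau,$$
with constants independent of $j_0$. Moreover, $\partial\hat\Gamma(s(w))=0$ for $w>2\beta$, since the censored observations in the band are then later than $s(w)$.

Differentiating (A.7) gives
$$\Big|\partial_iA-\frac1n\int_{I_i}\hat\Gamma(s(w))\,dw\Big|\le\frac{C\beta N_i}{n^2}\le\frac{4C\eta}{j_0n}.$$
Fix $j_0\ge8C$. Since $Y$ is affine in $e$, the same calculation bounds the higher derivatives, and we obtain
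$$\frac\eta{2n}\le\partial_iA\le\frac{C_2\eta}n,\qquad|\partial A|\le C_k\eta n^{-k}\quad\text{for derivatives of order }k\ge1.$$

Write $\Omega A(e)=\Omega A(0)+\sum_i\alpha_ie_i+\rho(e)$, where $\alpha_i=\Omega\,\partial_iA(0)$. By (A.8), $c\le\alpha_i\le1$. The first derivatives of $\rho$ are $O(m/n)$, and those of order $k\ge2$ are $O(n^{1-k})$. Therefore
$$|D_I(Be^{i\rho})|\le C_{|I|}n^{-|I|/2},$$
where the differences now refer to the $e_i$.

Apply Lemma 2 with $k=22$ and $\lambda=\sum_i\sin^2(\alpha_i/2)\ge cm$. It bounds the conditional Fourier transform by $Ce^{-cm}+C(m/n)^{11}$, where $c$ does not depend on $C_1$. Choosing $C_1$ large gives
$$|EBe^{i\Omega A}|\le Cn^{-10}\qquad\text{for all }|\Omega|\ge\epsilon n/2.\tag{A.9}$$

*Step 3: integrability at infinity.* Return to the conditioning of Step 1, and divide $[0,1]$ into $n^2$ equal closed cells. Let $\mathcal E_2\subset\mathcal E_1$ be the event that at least two of $w_1,\dots,w_m$ share their cell with no other coordinate.

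When the $w_i$ are generated in turn, each enters an occupied cell with conditional probability at most $2/n$. On $\mathcal E_1\setminus\mathcal E_2$ this happens at least $(m-1)/2$ times. Thus
$$P(\mathcal E_2^c)\le P(\mathcal E_1^c)+2^m(2/n)^{(m-1)/2}\le Cn^{-10}.$$

On $\mathcal E_2$, condition further on the cells of all the $w_i$, and on all their values except those of the first two isolated ones. Moving these two within their cells does not change the order of the observations. Hence $B$ is constant, and $A$ is affine in these two independent uniform variables, with slopes at least $1/n$. It follows that
$$|E1_{\mathcal E_2}Be^{i\Omega A}|\le Cn^6/\Omega^2.\tag{A.10}$$

*Step 4: inversion.* Let $V=\sqrt n\,(A-F_h(x))$, and consider the measure $E[1_{\mathcal E_2}B;\,V\in\cdot\,]$. Inserting $1_{\mathcal E_2}$ does not affect (A.9). Use (A.9) for $|\Omega|\le n^7$ and (A.10) beyond, with $\Omega=\sqrt n\,\omega$. The modulus of the Fourier transform of this measure then has integral $O(n^{-1})$ over $|\omega|\ge\epsilon\sqrt n/2$.

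The measure therefore has a continuous density $q_t$. By (A.5),
$$q_t(z)=EB\kappa_n(z-V)+O(n^{-1})=\varphi_v(z)+O\Big(\frac{n^{-1/2}}{1+z^2}+\frac1n\Big).$$
By (A.6) and Fatou's lemma, $g(x)\ge\sqrt n\int K_h(x-t)f_0(t)q_t(z_x)\,dt$. Hence
$$\gamma(x)-g(x)\le Cf_h(x)\big\{(1+z_x^2)^{-1}+n^{-1/2}\big\}.$$
Integrate over $J$, using $|dz_x|=\sqrt n\,f_h(x)\,dx$. ///

For small bandwidths, a monotonicity argument replaces the high-frequency estimates.

**Lemma 6.** *Let $\varpi_n=\sup\{|f_0(t)-f_0(\xi)|:|t-\xi|\le n^{-1/3}\}$. If $0<h\le n^{-2/3}$, then*
$$\int_J(\gamma-g)_+\le C\big(n^{-1/6}\log n+\varpi_n\big).$$

*Proof.* Put $\delta=n^{-2/3}$ and $\underline f(x)=\inf_{|t-x|\le h}f_0(t)$. Let $\zeta$ be a failure at $t_1\in[x-h-\delta,x-h]$, with $t_1$ not an atom of $H$. Let $\zeta'$ be an observation later than $\tau$.

On $\mathcal E$, follow $A^t$ as $t$ increases from $t_1$. Between observation times it is absolutely continuous, with derivative $-\Gamma^t(t)K_h(x-t)/n$. It is continuous when $t$ passes a failure. When $t$ passes a censored observation, the rank $r_l$ of that observation increases, so any jump of $A^t$ is upward by (A.1). Finally, $A^t=A^{\zeta'}$ for $t>x+h$. Thus every nondecreasing Lipschitz function $\Theta$ satisfies
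$$n\{\Theta(A^\zeta)-\Theta(A^{\zeta'})\}\le\int K_h(x-t)\Gamma^t(t)\Theta'(A^t)\,dt.$$
Take $\Theta'=k1_{(p-1/k,p)}$ and use (A.6). With $V=\sqrt n\,(A-F_h(x))$, this gives
$$g(x)\ge\underline f(x)\bar H(x+h)\,n\big\{P(V^\zeta\ge z_x)-P(V^{\zeta'}\ge z_x)-P(\mathcal E^c)\big\}.\tag{A.11}$$

Let $Q$ be the law of $Z_1$ given a failure in $[x-h-\delta,x-h]$, and let $Q'$ be its law given $X_1>\tau$. Let $\ell$ be the density of $Q-Q'$ with respect to the law of $Z_1$. Then $E\ell=0$, $|\ell|\le C/\delta$ and $E\ell^2\le C/\delta$. By symmetry, for bounded $\Theta$,
$$n\iint E\{\Theta(V^\zeta)-\Theta(V^{\zeta'})\}\,Q(d\zeta)Q'(d\zeta')=E\Big[\Theta(V)\sum_{i=1}^n\ell(Z_i)\Big].\tag{A.12}$$

Let $\Theta_0=1_{[z_x,\infty)}$ and $\Theta_1=\Theta_0*\kappa_n$. Their difference at $z$ is at most $C(1+\sqrt n\,|z-z_x|)^{-2}$ in absolute value. By (A.4), $V$ falls in any interval of length $n^{-1/2}$ with probability $O(n^{-1/2})$. Hence $E|\Theta_0(V)-\Theta_1(V)|\le Cn^{-1/2}$.

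By Bernstein's inequality, $|\sum\ell(Z_i)|\le C\sqrt{n\log n/\delta}$ except with probability $n^{-2}$, and the sum is always $O(n^2)$. Replacing $\Theta_0$ by $\Theta_1$ therefore changes (A.12) by at most $C\sqrt{\log n/\delta}$.

The statistic $B=n(A^\zeta-A^{\zeta'})$ is regular. By (A.5),
$$nE\{\Theta_1(V^\zeta)-\Theta_1(V^{\zeta'})\}=\sqrt n\int_0^1EB\kappa_n\big(z_x-sV^\zeta-(1-s)V^{\zeta'}\big)\,ds=\sqrt n\,(EB)\varphi_v(z_x)+O(1).$$

It remains to bound $EB$ from below. Let $H_x$ be the $H$-mass of $[x-2\delta,x+\delta]$, and let $N$ count the censored observations in that interval. On $\mathcal E$, for $|u-x|<h$, (A.1) gives
$$n\{\hat S^{\zeta'}(u)-\hat S^\zeta(u)\}=\hat\Gamma^{\zeta'}(u)+Y^\zeta(u)\{\hat\Gamma^{\zeta'}(u)-\hat\Gamma^\zeta(u)\}\ge\hat\Gamma^{\zeta'}(u)-CN/n.$$
Since $EN\le nH_x$, Lemma 1 yields $\bar H(x+h)EB\ge1-CH_x-Cn^{-1/2}$. Averaging (A.11) over $Q$ and $Q'$ now gives
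$$\gamma(x)-g(x)\le\sqrt n\,\{f_h(x)-\underline f(x)\}\varphi_v(z_x)+C\sqrt n\,H_x+C\sqrt{\log n/\delta}.$$

Integrate over $|x-\xi_h|\le C\sqrt{\log n/n}$, with $C$ so large that the integral of $\gamma$ over the rest of $J$ is $O(n^{-1})$. Since $\int H_x\,dx\le3\delta$, the result is at most
$$C\big\{\varpi_n+\sqrt n\,\delta+(n\delta)^{-1/2}\log n\big\}.\qquad///$$

### Completion of the proofs

**Proof of Theorem 2.** In this proof constants other than $C_0$ may depend on $L$. Small values of $n$ are absorbed into $C$.

Let $\gamma_0$ be the $N(\xi_h,\sigma_h^2/n)$ density. Its mass outside $J$ is exponentially small. For $x=\xi_h+u/\sqrt n\in J$, the ratio $-z_x/u$ lies in $[a,1/a]$, and
$$|f_h(x)-f_h(\xi_h)|+|v_h(x)-v_h(\xi_h)|\le\frac{C|u|}{\sqrt n},\qquad|z_x+f_h(\xi_h)u|\le\frac{Cu^2}{\sqrt n}.\tag{A.13}$$
The mean value theorem gives $|\gamma(x)-\gamma_0(x)|\le C(|u|+|u|^3)e^{-cu^2}$. Hence $\int_J|\gamma-\gamma_0|\le Cn^{-1/2}$. For $h>0$, Lemma 4 implies
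$$d_{TV}(n,h)\le\int(\gamma_0-g)_+\le\int_{J^c}\gamma_0+\int_J|\gamma_0-\gamma|+\int_J(\gamma-g)_+.\tag{A.14}$$
Lemmas 5 and 6 together cover all $0<h\le a$, and $\varpi_n\le Ln^{-1/3}$. This proves both total variation bounds for $h>0$.

By (2.1), the estimators with bandwidths $h$ and $0$ differ by at most $h$. Also $\xi_h\to\xi$ and $\sigma_h\to\sigma_0$ as $h\downarrow0$. Total variation distance is lower semicontinuous under weak convergence, so
$$d_{TV}(n,0)\le\liminf_{h\downarrow0}d_{TV}(n,h).\tag{A.15}$$
This covers $h=0$.

Finally, $x_n(p)\le x$ if and only if $\hat F_h(x)\ge p$. Averaging (A.4) over $Z_n$ gives
$$P(x_n(p)\le x)=\Phi\big(-z_x/v_h(x)\big)+O(n^{-1/2}),\qquad x\in J,\tag{A.16}$$
uniformly over $\mathcal P(a)$. Together with (A.13), this gives the Kolmogorov bound on $J$. Monotonicity extends it to the whole line. ///

**Proof of Theorem 1.** Since $H$ is right-continuous, the triple belongs to $\mathcal P(a)$ for some $a$. By continuity of $f_0$ at $\xi$, we have $\varpi_n\to0$ and $\sigma_h\to\sigma_0$.

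Both $n^{-1/2}\gamma(\xi_h+u/\sqrt n)$ and $n^{-1/2}\gamma_0(\xi_h+u/\sqrt n)$ converge to $\varphi_{\sigma_0}(u)$ and are bounded by $Ce^{-cu^2}$. Thus $\int_J|\gamma-\gamma_0|\to0$. For positive bandwidths, (A.14) and Lemmas 5 and 6 give $d_{TV}(n,h_n)\to0$. If $h_n=0$, then (A.15) provides $h_n'\in(0,1/n)$ with $d_{TV}(n,0)\le d_{TV}(n,h_n')+1/n$, so the conclusion is the same.

It follows that the total variation distance between the law of $\sqrt n\,(x_n(p)-\xi)$ and $N(\sqrt n\,(\xi_h-\xi),\sigma_0^2)$ tends to zero. Hence (i) and (ii) are each equivalent to $\sqrt n\,(\xi_h-\xi)\to0$. This is equivalent to (iii), because $a\le f_h\le1/a$ on $J$. ///

**Proof of Theorem 3(i).** At $x=\xi_h+\sigma_h/\sqrt n$, Taylor's formula gives
$$-z_x=v_h(\xi_h)+\frac{\{f_0'(\xi)+o(1)\}\sigma_h^2}{2\sqrt n}.$$
The constant in (A.16), the bounds on $\sigma_h$ and $v_h$, and the Lipschitz constant of $v_h$ depend only on $a$ and $K$. Therefore
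$$\liminf_n\sqrt n\,|P(x_n(p)\le x)-\Phi(1)|\ge c|f_0'(\xi)|-C.$$
Any $L_0>C/c$ suffices. ///

**Proof of Theorem 3(ii).** Put $\beta=n^{-1/4}$. Let $H_n$ give mass $\beta/(1+\beta)$ to the point $1/2$ and its remaining mass to the point $2$. The triple belongs to $\mathcal P(1/20,0)$ whenever $|p-1/2|\le1/10$.

Let $x=1/2+u/\sqrt n$, with $1\le u\le2$. Let $M$ be the number of failures before $1/2$, let $N$ be the number of censored observations, and put $Y=Y(1/2)$. On $\mathcal E$,
$$n\hat F_h(x)=M+(1+N/Y)T,\qquad T=\sum_{j:\,X_j>1/2}W((x-X_j)/h).$$
For $h=0$ the summand is read as $1\{X_j\le x\}$.

We have $\|T\|_2=O(\sqrt n)$ and $\|N-\beta Y\|_2=O(\sqrt{n\beta})$. Also $Y\ge n/4$ outside an event of exponentially small probability. Since $M$ is an integer,
$$Ee^{2\pi in\hat F_h(x)}=Ee^{2\pi i(1+\beta)T}+O(n^{-1/8}).$$
The expectation on the right equals $\{1+(\alpha u+\alpha_0)/n\}^n$, where
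$$\alpha=\frac{\sqrt n\,(e^{2\pi i\beta}-1)}{1+\beta},\qquad\alpha_0=\frac{nh}{1+\beta}\Big\{\int_{-1}^1\big(e^{2\pi i(1+\beta)W(s)}-1\big)ds-(e^{2\pi i\beta}-1)\Big\}.$$
Here $-2\pi^2\le\operatorname{Re}\alpha\le0$, $\theta:=\operatorname{Im}\alpha\sim2\pi n^{1/4}$, and $|\alpha_0|\le5nh$. Moreover, $\alpha u+\alpha_0$ is $O(n^{1/4})$ and has nonpositive real part. Consequently
$$Ee^{2\pi in\hat F_h(x)}=e^{\alpha u+\alpha_0}+O(n^{-1/8}).\tag{A.17}$$

Fix a nonzero smooth function $\psi_0$ supported in $(1,2)$, with $0\le\psi_0\le1$. Put $\psi(x)=\psi_0(u)e^{-i\theta u}$. Since $\psi(x_n(p))=-\int\psi'(x)1\{p\le\hat F_h(x)\}\,dx$, Fubini's theorem gives
$$\int_0^1e^{2\pi inp}E\psi(x_n(p))\,dp=-\frac1{2\pi in}\int\psi'(x)Ee^{2\pi in\hat F_h(x)}\,dx.\tag{A.18}$$
By (A.17), the last integral equals
$$-\alpha e^{\alpha_0}\int\psi_0(u)e^{u\operatorname{Re}\alpha}\,du+O(n^{1/8}).$$
Since $e^{-5nh}\ge n^{-1/10}$, the first term dominates. Thus (A.18) has modulus at least $cn^{-3/4}e^{-5nh}$, which is of larger order than $n^{-1}$.

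If $\psi(x_n(p))\ne0$, then $\hat F_h(1/2)<p\le\hat F_h(1/2+2/\sqrt n)$. By (A.3) and Lemma 1, this has probability $O(n^{-1})$ when $|p-1/2|>C\sqrt{\log n/n}$, for a large enough $C$. Hence some $p_n$ with $|p_n-1/2|\le C\sqrt{\log n/n}$ satisfies
$$|E\psi(x_n(p_n))|\ge c\,n^{-1/4}e^{-5nh}/\sqrt{\log n}.$$
For the corresponding normal density $\gamma_0$, two integrations by parts in $u$ give $|\int\psi\gamma_0|\le C\theta^{-2}\le Cn^{-1/2}$. Since $|\psi|\le1$, the two expectations differ by at most $2d_{TV}(n,h)$. This proves (4.1). ///
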